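\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\mis}{\ee_{\mathrm{mis}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{\Large Near-Minimax Coverage under High-Dimensional Covariate Shift\\
via One-Pass Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
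\maketitle

\begin{abstract}
We study prediction sets under an unknown covariate shift, built from $n_1$ labeled source points, $n_2$ unlabeled target points and $n_3$ unlabeled source points. The likelihood ratio is modeled as a linear function of bounded features, with coefficient norm at most $R$. For this problem, Joshi, Kiyani, Pappas, Dobriban and Hassani (2025) proved a one-sided coverage bound whose error term is at least of order $n_1^{-1/4}$. We give a method whose two-sided, training-conditional coverage error is of order
\[
n_1^{-1/2}+n_2^{-1/2}+\sqrt{R}\,(n_1n_2)^{-1/4}+R\,(n_1+n_3)^{-1/2},
\]
under weaker conditions and with a smaller misspecification term. For bounded likelihood ratios, the constants depend on neither the dimension nor the eigenvalues of the features. We also prove that this rate is minimax optimal among all prediction sets, when undercoverage and excess length are both penalized, except for a factor $\sqrt{\log n_1}$ in the last term. The error tends to zero even in regimes where no estimator of the likelihood ratio is consistent. The method computes signed weights by one pass of averaged stochastic gradient descent, and then minimizes a weighted pinball loss over the ranks of the scores.
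\end{abstract}

\section{Introduction}

Conformal prediction turns a trained model into a rule $x\mapsto C(x)$ whose output contains the unknown label with probability $1-\alpha$ \cite{vovk}. Its standard guarantee needs the calibration and test points to be exchangeable. Under covariate shift \cite{shimodaira}, the law of the label given the features is common to the two domains, but the law of the features is not. Coverage can be restored by weighting the calibration points with the likelihood ratio $r$ between the two feature distributions \cite{tibshirani}. However, $r$ is usually unknown, and it is hard to learn in high dimensions.

Joshi et al.\ \cite{joshi} proposed likelihood ratio regularized quantile regression (LR-QR) to avoid learning $r$. Their method works over a ball of radius $B$ in a linear function class $\cH$, with regularization strength $\lambda>0$. Their main theorem states that for large enough samples, with high probability, the target coverage is at least
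\begin{equation}\label{eq:old}
1-\alpha-\Big[A\lambda\,(1/n_2+1/n_3)^{1/4}+A'(\lambda n_1)^{-1/4}+\lambda^{1/2}n_1^{-1/4}\Big]-(1-\alpha)\,\E_1|r-r_B|,
\end{equation}
plus a non-negative data-dependent term. Here $r_B$ is the projection of $r$ onto the ball, and $\E_1$ is the source expectation. For every $\lambda$, the bracket is at least $\min\{1,A'\}\,n_1^{-1/4}$. The constants grow polynomially with the inverse failure probability. They also grow with the ratio of the squared feature norm to the smallest eigenvalue of the feature covariance, and this ratio is at least the dimension. This leaves a basic question open:

\begin{center}
\emph{How many datapoints of each of the three kinds are needed for accurate target coverage,\\ and can they be too few to learn $r$?}
\end{center}

We answer this question up to one logarithmic factor. Normalize the features to have norm at most one, let $R$ bound the norm of the coefficients of $r$, and set
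\begin{equation}\label{eq:rate}
\rho:=\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}+\frac{\sqrt R}{(n_1n_2)^{1/4}}+\frac{R}{\sqrt{n_1+n_3}}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that uses the same data and function class as LR-QR, and has two-sided coverage error $O(\rho\sqrt{\log(1/\delta)})$ with probability $1-\delta$ (Theorem~\ref{thm:main}). The bound is non-asymptotic and allows infinitely many features. It also covers misspecified classes and disjoint groups in the target domain.
\item We prove that no prediction set, of any form, can make both its undercoverage and its excess length smaller in order than $\rho$, apart from a factor $\sqrt{\log(en_1)}$ in the last term (Theorem~\ref{thm:lower}). When $n_1+n_3\ge R\sqrt{n_1n_2}$, the two bounds match up to constants.
\item We show that coverage is strictly easier than learning $r$. Given enough unlabeled source data, the condition that ties $n_2$ to $R$ is $n_1n_2\gg R^2$ for coverage, whereas consistent estimation of $r$ requires $n_2\gg R^2$ (Proposition~\ref{prop:ratio}).
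\end{itemize}
Section~\ref{sec:pf} sets up the problem, and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:theory} states the results, first at the population level and then for finite samples. The proofs are in the appendix.

\subsection{Related work}

The closest work is \cite{joshi}, whose setting and regularizer we adopt. That regularizer is the least-squares importance fitting objective of \cite{kanamori}.

Several methods plug in an estimate $\hat r$. The bound of \cite{lei} loses a multiple of $\E_1|\hat r-r|$ in coverage. Wang and Goel \cite{wang} obtain two-sided training-conditional bounds for general classes and unbounded ratios, using on the order of $\ep^{-4}$ unlabeled points from each domain for error $\ep$. Proposition~\ref{prop:ratio} shows that in our model, any guarantee that passes through $\E_1|\hat r-r|$ needs $n_2\gtrsim R^2\ep^{-4}$. Our method needs $n_2\gtrsim\ep^{-2}+R^2\ep^{-4}/n_1$. Doubly robust methods \cite{qiu,yang} improve on plug-in rates when the conditional law of the score can also be learned. Similarly, the kernel mean matching guarantee of \cite{kmm} assumes that the conditional distribution functions of the score are close to the function class. We do not model this conditional law. Sharp bounds for known ratios appear in \cite{pour1,isaev}, and limit laws for parametric ratio models in \cite{pour2}.

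Other methods ignore the target sample and protect against a whole class of shifts \cite{gibbs}. Quantile regression over $d$ features has training-conditional error of order $\sqrt{d/n_1}$, up to logarithms \cite{kandinsky,duchi}. Online methods \cite{ramalingam,angelopoulos,perdomo} lead to randomized thresholds with error of order $R/\sqrt{n_1}$; see Remark~\ref{rmk:scarce}. In these bounds, the labeled sample pays for the complexity of the class. In ours, the unlabeled samples can pay for all of it.

We draw on several established ideas. The covariance calculations for averaged stochastic gradient descent follow \cite{polyak,bach,dieuleveut}. Undersmoothing on independent samples, and removing the bias of an inverse Gram matrix, are central themes in functional estimation \cite{robins08,newey,liu}. Unbiased estimates of polynomials of a covariance matrix are used in \cite{kong}. Our lower bounds use random-sign mixtures as in \cite{robins09}, and moment matching as in \cite{wu,zeng}. To our knowledge, the rate \eqref{eq:rate}, its lower bound, and the analysis of rank-based calibration with signed weights are new.

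\section{Problem formulation}\label{sec:pf}

\subsection{Preliminaries and notations}

The source and target distributions on $\xx\times\yy$ are $\Pb_i=\Pb_{i,X}\times\Pb_{Y|X}$ for $i=1,2$. Their expectations are $\E_1$ and $\E_2$, and $r=d\Pb_{2,X}/d\Pb_{1,X}$. We write $\|f\|_2=\E_1[f^2]^{1/2}$. The symbols $\Pb$ and $\E$ without a subscript refer to the randomness of the data. We fix $\alpha\in(0,1/2]$ and a real-valued score $S=S(X,Y)$. The pinball loss is $\ell_\alpha(c,s)=(1-\alpha)(s-c)_++\alpha(c-s)_+$.

Let $\Phi$ be a known feature map from $\xx$ into a separable Hilbert space of dimension $d\le\infty$, with $\|\Phi(x)\|\le1$. Put $h_\gamma=\langle\gamma,\Phi\rangle$. Let $\cH$ be the space of all $h_\gamma$, and let $\cH_R=\{h_\gamma:\|\gamma\|\le R\}$. The ball of radius $B$ in \cite{joshi}, with features of norm at most $C_\Phi$, is $\cH_R$ for $R=BC_\Phi$. We denote by $r_\cH$ the projection of $r$ onto the closure of $\cH$ in $L^2(\Pb_{1,X})$.

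The size of the shift is measured by a number $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\E_1[r^2]\le\kappa,\qquad \E_2[h^2]\le\kappa\,\E_1[h^2]\quad\text{for all }h\in\cH.
\end{equation}
Any upper bound on $r$ will do, but $r$ need not be bounded. The algorithm does not use $\kappa$.

\subsection{Problem statement}

The data are three independent i.i.d.\ samples: $n_1$ points from $\Pb_1$, $n_2$ points from $\Pb_{2,X}$, and $n_3$ points from $\Pb_{1,X}$. Let $N=n_1+n_3$. We look for a set $\hat C(x)$ such that, with high probability over the data, $\Pb_2[Y\in\hat C(X)]$ is close to $1-\alpha$ from both sides. Here and below, $\Pb_2$ averages over the test point with the data held fixed.

Our sets have the form $\{y:S(x,y)\le\hat t\}$. To obtain a threshold function $h_0(x)+\hat t$, one applies the method to the score $S(x,y)-h_0(x)$. Any $h_0$ fitted on separate data can be used, including the output of LR-QR.

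\section{Algorithmic principles}\label{sec:alg}

Let $Z_t=\one[S\le t]-(1-\alpha)$. The coverage error of the threshold $t$ is $\E_1[rZ_t]$. Replacing $r$ by weights $\hat g$ changes this quantity by $\E_1[(\hat g-r)Z_t]$, which is a one-dimensional projection of $\hat g-r$. Noise that is spread over many directions has little effect on such a projection, whereas bias may be aligned with it. We therefore want weights with small bias, and we can tolerate a large $\|\hat g-r\|_2$.

\subsection{Our approach}

\textbf{Using each unlabeled source point once.} Up to an additive constant, $\|h_\gamma-r\|_2^2$ equals $\E_1[h_\gamma^2]-2\E_2[h_\gamma]$. Minimizing its empirical version inverts a sample covariance matrix, which creates bias. We instead take one stochastic gradient step per source point. The mean of the iterates then follows population gradient descent exactly. The sum $\tau$ of the step sizes acts as an inverse regularization strength.

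\textbf{Keeping negative weights.} Truncating $\hat g$ at zero would turn its noise into bias, so we leave the weights signed. As a result, the weighted distribution function of the scores need not be monotone, and it may cross the desired level many times.

\textbf{Minimizing the pinball loss over ranks.} We select a crossing by globally minimizing the weighted pinball loss of the \emph{ranks} of the scores. If this minimizer is wrong, the estimation error must be large on average over an interval of ranks with one fixed endpoint. Second moments suffice to control all such averages at once. No union bound over thresholds and no bound on the density of the score is needed.

\subsection{Algorithm: one-pass weights and rank calibration}

Given $\delta\in(0,1/2]$, let $J$ be the smallest odd integer with $J\ge8\log(1/\delta)$. We assume $n_1\ge2J$ and $n_2\ge J$, since otherwise the bound \eqref{eq:main2} below is trivial. Set
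\[
n=\lfloor n_1/(2J)\rfloor,\qquad m=\lfloor n_2/J\rfloor,\qquad K=\lfloor N/(2J)\rfloor .
\]
Form $J$ disjoint blocks, each with $n$ labeled source points, $m$ target points, and $K$ further source points whose labels are not used. This is possible because $Jn+JK\le N$.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} the $J$ blocks, and $\tau\in(0,K/2]$. Put $\eta=\tau/K$. Run steps 1 and 2 in each block.
\begin{enumerate}
\item Let $\hat\mu$ be the average of $\Phi$ over the $m$ target points, and let $X_1',\dots,X_K'$ be the unlabeled source points. Starting from $\gamma_0=0$, compute
\begin{equation}\label{eq:sgd}
\gamma_k=\gamma_{k-1}-\eta\big(h_{\gamma_{k-1}}(X_k')\,\Phi(X_k')-\hat\mu\big),\qquad \hat g=\frac1K\sum_{k=1}^Kh_{\gamma_k}.
\end{equation}
\item Sort the labeled points so that $S_{(1)}<\dots<S_{(n)}$, and let $X_{(i)}$ be the corresponding features. The threshold of the block is $S_{(\hat k)}$, where $\hat k$ is the smallest minimizer over $k\in\{1,\dots,n\}$ of
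\begin{equation}\label{eq:rank}
\Lambda(k)=\frac1n\sum_{i=1}^n\hat g(X_{(i)})\,\ell_\alpha(k,i).
\end{equation}
\end{enumerate}
\emph{Return:} $\hat C(x)=\{y:S(x,y)\le\hat t\}$, where $\hat t$ is the median of the $J$ thresholds.
\medskip

For finite $d$, the cost is $O(d(N+n_2)+n_1\log n_1)$, since all values of $\Lambda$ follow from two cumulative sums.

\section{Theoretical results}\label{sec:theory}

\subsection{Infinite sample setting}

The population counterpart of $\hat g$ is $r_\cH$. The price of using it in place of $r$ is
\[
\mis:=\sup_{t\in\R}\big|\E_1[(r-r_\cH)Z_t]\big|,
\]
which vanishes when $r$ lies in the closure of $\cH$. Let $F_t(x)$ be the conditional probability of $S\le t$ given $X=x$.

\begin{proposition}\label{prop:pop}
If $\E_1[r_\cH Z_t]=0$, then $|\Pb_2[S\le t]-(1-\alpha)|\le\mis$. Moreover $\mis\le(1-\alpha)\E_1|r-r_\cH|$, and if $\cH$ contains the constants, then
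\[
\mis\le\min\Big\{\tfrac12\E_1|r-r_\cH|,\ \ \|r-r_\cH\|_2\,\sup_t\inf_{h\in\cH}\|F_t-h\|_2\Big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:pop}.

\subsection{Finite sample setting}

We first bound the error of the weights. Define the approximation error
\[
\Delta_\tau:=\inf_\gamma\big\{\|\gamma\|/\sqrt\tau+\|r_\cH-h_\gamma\|_2\big\}.
\]
It tends to zero as $\tau\to\infty$, and it is at most $R/\sqrt\tau$ when $r_\cH\in\cH_R$.

\begin{theorem}[Projections of the one-pass weights]\label{thm:weights}
Under Conditions~\ref{c:phi} and~\ref{c:kappa} of Appendix~\ref{app:conds}, the weights in \eqref{eq:sgd} satisfy
\begin{align}
\E\big[(\E_1[(\hat g-r_\cH)f])^2\big]&\le2\big(\Delta_\tau^2+\kappa/m\big)\|f\|_2^2\quad\text{for every }f\in L^2(\Pb_{1,X}),\label{eq:weak}\\
\E\|\hat g\|_2^2&\le2\big(\kappa+\min\{\tau,\kappa d\}/m\big).\label{eq:size}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:weights}. The right side of \eqref{eq:weak} does not increase with $\tau$. A large $\tau$ is penalized only through \eqref{eq:size}, and that quantity enters the squared coverage error divided by $n$.

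\begin{theorem}[Main result: Two-sided coverage under covariate shift]\label{thm:main}
Under Conditions~\ref{c:phi}--\ref{c:atoms} of Appendix~\ref{app:conds}, for any $\tau\in(0,K/2]$, with probability at least $1-\delta$ the output of Algorithm~1 satisfies
\begin{equation}\label{eq:main1}
\big|\Pb_2[Y\in\hat C(X)]-(1-\alpha)\big|\le\mis+130\,\ee(\tau),
\end{equation}
where
\[
\ee(\tau):=\sqrt{\frac\kappa n}+\sqrt{\frac\kappa m}+\sqrt{\frac{\min\{\tau,\kappa d\}}{nm}}+\Delta_\tau .
\]
In particular, suppose $r_\cH\in\cH_R$ and $\tau=\min\{K/2,R\sqrt{nm}\}$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main2}
\big|\Pb_2[Y\in\hat C(X)]-(1-\alpha)\big|\le\mis+C\sqrt{\kappa\log(1/\delta)}\;\rho,
\end{equation}
where $\rho$ is defined in \eqref{eq:rate} and $C$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $\kappa$ and $\delta$, the last term of \eqref{eq:main2} is at most $\ep$ once
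\[
\min\{n_1,n_2\}\gtrsim\ep^{-2},\qquad n_1n_2\gtrsim R^2\ep^{-4},\qquad n_1+n_3\gtrsim R^2\ep^{-2}.
\]
Thus $O(\ep^{-2})$ labels suffice for every $R$ and $d$, provided each unlabeled sample has size of order $R^2\ep^{-2}$. Labeled source points and target points can also be traded against each other through their product. If $R$ is unknown, the choice $\tau=\min\{K/2,m\}$ gives error $O(n_1^{-1/2}+R/\sqrt{\min\{n_2,N\}})$ for every $R\ge1$.

\textbf{Comparison with \eqref{eq:old}.} The conditions of \cite{joshi} imply ours; see Appendix~\ref{app:conds}. They also require that $\cH$ contain the constants, and that $B\ge2/c_{\mathrm{indep}}$, where $\E_1|\langle v,\Phi\rangle|\ge c_{\mathrm{indep}}$ for unit vectors $v$ in their normalization. If $r_B\ne r_\cH$, then $r_B$ lies on the boundary of the ball. In that case $\E_1|r_B|\ge2$, so $\E_1|r-r_B|\ge1$ and \eqref{eq:old} is negative. Hence $r_B=r_\cH$ whenever \eqref{eq:old} is informative. Then \eqref{eq:main2} applies with $R=BC_\Phi$, and
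\[
\mis\le\tfrac12\E_1|r-r_B|\le(1-\alpha)\E_1|r-r_B|.
\]
If $R\ge1$ and $n_2\ge n_1/R^2$, then $\rho\le4R/\sqrt{n_1}$, in place of the order $n_1^{-1/4}$ in \eqref{eq:old}.

\begin{remark}[Very few target points]\label{rmk:scarce}
When $n_2<n_1/R^2$, coverage error $O(R/\sqrt{n_1})$ is still attainable for scores in $[0,1]$, by ignoring the target sample. This follows from known arguments \cite{ramalingam,angelopoulos,perdomo}, which we recall in Appendix~\ref{app:helper}. The resulting threshold is randomized. By Theorem~\ref{thm:lower}, an improvement on the order $n_2^{-1/2}$ in coverage must be paid for in worst-case set size.
\end{remark}

Joshi et al.\ \cite{joshi} ask whether group-conditional coverage in the target domain is possible without estimating $r$. Our proof gives such a guarantee for disjoint groups, which need not belong to $\cH$.

\begin{corollary}[Group-conditional coverage in the target domain]\label{cor:group}
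Assume Conditions~\ref{c:phi}--\ref{c:atoms}, and let $G_1,\dots,G_p$ be a partition of $\xx$ into sets of positive target probability. Define $J,n,m,K$ with $\delta/p$ in place of $\delta$. On $G_i$, use the threshold that Algorithm~1 returns when $\hat g$ is replaced by $\hat g\one_{G_i}$ in \eqref{eq:rank}. Then with probability at least $1-\delta$, for all $i$,
\[
\big|\Pb_2[Y\in\hat C(X)\mid X\in G_i]-(1-\alpha)\big|\le\frac{(1-\alpha)\E_1[|r-r_\cH|\one_{G_i}]+130\,\ee(\tau)}{\Pb_2[X\in G_i]}.
\]
\end{corollary}

\subsection{Lower bounds}

Coverage alone admits no lower bound, since one can output $\yy$ with probability $1-\alpha$ and the empty set otherwise. We therefore also account for size.

Let $\xx$ be countably infinite, and let $\Phi(x)=(\mathsf e_\star+\mathsf e_x)/\sqrt2$ for orthonormal vectors $\mathsf e_\star$ and $(\mathsf e_x)_{x\in\xx}$. Let $\yy=[0,1]$ and $S(x,y)=y$. Denote by $\mathcal P_R$ the set of covariate shift pairs $(\Pb_1,\Pb_2)$ such that $r\in\cH_R$, $r\le2$, and the conditional densities of $Y$ take values in $[\alpha/2,8]$. Let $t^*$ be the $(1-\alpha)$-quantile of $Y$ under $\Pb_2$, so that the oracle set is $[0,t^*]$.

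A general prediction set, possibly randomized, is described by the probability $c(x,y)$ that it includes $y$ at $x$. Its length is $\len(x)=\int_0^1c(x,y)\,dy$, and we define
\[
\Loss:=\max\big\{1-\alpha-\E_2[c(X,Y)],\ \ \E_2[\len(X)]-t^*\big\}.
\]
On $\mathcal P_R$ we have $\mis=0$ and may take $\kappa=2$. Also, $|\hat t-t^*|$ is at most $2/\alpha$ times the coverage error. So Algorithm~1 has $\Loss=O(\alpha^{-1}\rho\sqrt{\log(1/\delta)})$ with probability $1-\delta$.

\begin{theorem}[Lower bound for arbitrary prediction sets]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $R\ge4$, $n_1,n_2\ge1$ and $n_3\ge0$. For every procedure, there is a pair in $\mathcal P_R$ under which, with probability at least $1/4$,
\[
\Loss\ge c_0\,\alpha\min\left\{1,\ \frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}+\frac{\sqrt R}{(n_1n_2)^{1/4}}+\frac R{\sqrt{(n_1+n_3)\log(en_1)}}\right\}.
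\]
\end{theorem}

\begin{proposition}[Learning the likelihood ratio is harder]\label{prop:ratio}
Let $R\ge4$ and $n_2\ge1$. For every estimator $\hat r$, even one that is given $\Pb_1$,
\[
\sup_{\mathcal P_R}\ \E\big[\E_1|\hat r-r|\big]\ge10^{-3}\min\{1,\sqrt R\,n_2^{-1/4}\}.
\]
\end{proposition}

Both proofs are in Appendix~\ref{app:lower}. As an example, take $n_2=n_1$, $n_3=n_1^2$ and $R=n_1^{3/4}$. No estimator of $r$ is uniformly consistent, and the bound $R/\sqrt{n_1}$ diverges. Algorithm~1 has error of order $n_1^{-1/8}$, and this order is optimal.

\section{Discussion and future work}

The rate \eqref{eq:rate} separates the roles of the three samples. Source features, with or without labels, control the bias of the weights. Labeled points and target points jointly control the effect of their noise.

Several questions remain. Our upper and lower bounds differ by up to $\sqrt{\log(en_1)}$ when the last term of $\rho$ dominates, and we have not determined the optimal dependence on $\alpha$ and $\kappa$. The optimal choice of $\tau$ uses $R$, so it would be useful to select it from the data. Corollary~\ref{cor:group} does not treat overlapping groups. Finally, our upper bounds concern Algorithm~1, which we have not evaluated empirically. We do not know whether the LR-QR minimizer itself can attain the same rate.

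\appendix

\section{Conditions}\label{app:conds}

\begin{condition}\label{c:phi}
We have $\sup_x\|\Phi(x)\|\le1$.
\end{condition}
\begin{condition}\label{c:kappa}
The inequalities \eqref{eq:kappa} hold for a finite $\kappa$.
\end{condition}
\begin{condition}\label{c:atoms}
The distribution of $S$ under $\Pb_1$ has no atoms.
\end{condition}

These follow from the conditions of \cite{joshi}. The features there are bounded by $C_\Phi$, so Condition~\ref{c:phi} is a normalization. The matrix $\E_1[\Phi\Phi^\top]$ there has smallest eigenvalue $\lambda_{\min}>0$, and $\E_1[r^2]<\infty$. Hence Condition~\ref{c:kappa} holds with $\kappa=\max\{\E_1[r^2],C_\Phi^2/\lambda_{\min}\}$, or with $\kappa=\sup r$ if this is smaller. The score there has a conditional density, which gives Condition~\ref{c:atoms}.

\section{Calibration with signed weights}

In this section we fix a measurable set $G\subseteq\xx$ and write
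\[
Z_t^G=\one_G(X)Z_t,\qquad D(t)=\E_2[Z_t^G],\qquad b(t)=\E_1[(r-r_\cH)Z_t^G],\qquad \bar b=\sup_t|b(t)|.
\]

\begin{lemma}[Rank calibration]\label{lem:cal}
Assume Conditions~\ref{c:kappa} and~\ref{c:atoms}. Let $\hat g$ be a random function that is independent of the $n$ labeled points. Suppose that $\E\|\hat g\|_2^2\le\nu^2$, and that $\E[(\E_1[(\hat g-r_\cH)f])^2]\le\omega^2\|f\|_2^2$ for all $f\in L^2(\Pb_{1,X})$. Let $\hat k$ minimize \eqref{eq:rank} with weights $\hat g\one_G$, and put $\ep_0=\sqrt{\kappa/n}+5\nu/\sqrt n+5\omega$. Then for every $z>0$,
\[
\Pb\big[|D(S_{(\hat k)})|>\bar b+z\big]\le4\ep_0/z.
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $S$ under $\Pb_1$, which is continuous. Replacing $S$ by $F(S)$ almost surely preserves the ranks. For each $t$, the events $\{S\le t\}$ and $\{F(S)\le F(t)\}$ differ by a set that is null for $\Pb_1$, and hence for $\Pb_2$. So we may assume that $S$ is uniform on $[0,1]$ under $\Pb_1$. Then $D$ is nondecreasing, $D(0)\le0\le D(1)$, and by Cauchy--Schwarz,
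\begin{equation}\label{eq:holder}
|D(t)-D(u)|\le\sqrt{\kappa|t-u|}.
\end{equation}

\emph{Decomposition.} Let $\hat\E_1$ be the average over the labeled points, and let $\hat D(t)=\hat\E_1[\hat gZ_t^G]$. For integers $k,i$ we have $\ell_\alpha(k+1,i)-\ell_\alpha(k,i)=\one[i\le k]-(1-\alpha)$. Therefore
\begin{equation}\label{eq:incr}
\Lambda(k+1)-\Lambda(k)=\hat D(S_{(k)}).
\end{equation}
Write $\hat D=D-b+W+V$, where
\[
W(t)=\E_1[(\hat g-r_\cH)Z_t^G],\qquad V(t)=(\hat\E_1-\E_1)[\hat gZ_t^G].
\]
Taking $f=\E_1[Z_u^G\mid X]$ and $f=\E_1[Z_t^G-Z_u^G\mid X]$ in the hypothesis gives
\begin{equation}\label{eq:W}
\E|W(u)|\le\omega,\qquad\E|W(t)-W(u)|\le\omega\sqrt{|t-u|}.
\end{equation}
To bound $V$, condition on $\hat g$ and symmetrize with independent random signs $\sigma_i$. Doob's $L^2$ inequality then yields
\[
\E\sup_t\big|(\hat\E_1-\E_1)[\hat g\one_G\one[S\le t]]\big|\le\frac2n\,\E\max_{k\le n}\Big|\sum_{i\le k}\sigma_i(\hat g\one_G)(X_{(i)})\Big|\le\frac{4\nu}{\sqrt n}.
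\]
Since also $\E|(\hat\E_1-\E_1)[\hat g\one_G]|\le\nu/\sqrt n$, we have $\E\|V\|_\infty\le5\nu/\sqrt n$.

\emph{Overcoverage.} We bound the probability that $D(S_{(\hat k)})>\bar b+z$. We may assume that $D(1)>\bar b+z$. Fix a deterministic $u$ with $D(u)=\bar b+z/2$. Let $T_1<T_2<\cdots$ be the labeled scores above $u$, and define
\[
\Xi=\sqrt{\kappa|T_1-u|}+\|V\|_\infty+|W(u)|+2\sum_{j\ge1}\frac{|W(T_j)-W(u)|}{j}.
\]
A term involving $T_j$ is read as zero when $T_j$ does not exist.

On the event in question, $S_{(\hat k)}=T_l$ for some $l$. If $l=1$, then \eqref{eq:holder} gives $\Xi\ge z/2$. If $l\ge2$, compare $\hat k$ with the rank of $T_1$. Optimality and \eqref{eq:incr} give $\sum_{j=1}^{l-1}\hat D(T_j)\le0$. Each $D(T_j)-b(T_j)$ is at least $z/2$, so
\[
\frac z2\le\|V\|_\infty+|W(u)|+\frac1{l-1}\sum_{j=1}^{l-1}|W(T_j)-W(u)|\le\Xi .
\]
When $T_j$ exists, $T_j-u$ is the $j$th order statistic of the i.i.d.\ uniform variables $(S_i-u)\bmod1$. Thus $\E\sqrt{|T_j-u|}\le\sqrt{j/(n+1)}$. The process $W$ is independent of the labeled points, so \eqref{eq:W} gives
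\[
\E\Xi\le\sqrt{\frac\kappa n}+\frac{5\nu}{\sqrt n}+\omega+2\omega\sum_{j=1}^n\frac1{\sqrt{j(n+1)}}\le\ep_0 .
\]
By Markov's inequality, the event has probability at most $2\ep_0/z$.

\emph{Undercoverage.} For the event $D(S_{(\hat k)})<-\bar b-z$, we may assume $D(0)<-\bar b-z$ and fix $u$ with $D(u)=-\bar b-z/2$. Let $T_1>T_2>\cdots$ be the scores below $u$, and define $\Xi$ by the same formula. Using $(u-S_i)\bmod 1$, we again have $\E\Xi\le\ep_0$. On the event, $S_{(\hat k)}=T_l$ for some $l$, and the case $l=1$ is as before. For $l\ge2$, optimality gives $\sum_{j=2}^l\hat D(T_j)\ge0$, while $D(T_j)-b(T_j)\le-z/2$. Since $1/(l-1)\le2/j$ for $j\le l$, we obtain $\Xi\ge z/2$. So this event also has probability at most $2\ep_0/z$.
\end{proof}

\section{Proof of Proposition~\ref{prop:pop}}\label{app:pop}

The first claim follows from $\Pb_2[S\le t]-(1-\alpha)=\E_1[rZ_t]$, and the second from $|Z_t|\le1-\alpha$. The residual $r-r_\cH$ is orthogonal to $\cH$. If $\cH$ contains the constants, then for every $h\in\cH$,
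\[
\E_1[(r-r_\cH)Z_t]=\E_1[(r-r_\cH)(F_t-h)].
\]
The choice $h=1/2$ gives the first term of the minimum, and Cauchy--Schwarz gives the second.\qed

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\textbf{Operators.} Let $\Gamma$ be the map $\gamma\mapsto h_\gamma$ into $L^2(\Pb_{1,X})$. Its adjoint is $\Gamma^*f=\E_1[f\Phi]$. Put $\Sigma=\Gamma^*\Gamma$ and $A=I-\eta\Sigma$. We have $0\preceq\Sigma\preceq I$ and $\eta\le1/2$. The target mean is $\mu:=\E_2[\Phi]=\Gamma^*r=\Gamma^*r_\cH$. Define the polynomials
\[
q_k(s)=\eta\sum_{i=0}^{k-1}(1-\eta s)^i,\qquad\bar q=\frac1K\sum_{k=1}^Kq_k .
\]
Let $q$ be any of $q_1,\dots,q_K,\bar q$. On $[0,1]$ we have $0\le q(s)\le\tau$ and $0\le sq(s)\le1$, so $sq(s)^2\le\tau$. Note that $\Gamma q(\Sigma)\Gamma^*=q(\Gamma\Gamma^*)\Gamma\Gamma^*$. The spectral theorem gives
\begin{equation}\label{eq:ops}
\|\Gamma q(\Sigma)\|^2=\|q(\Sigma)\Gamma^*\|^2\le\tau,\qquad0\preceq\Gamma q(\Sigma)\Gamma^*\preceq I,\qquad\eta^2\sum_{i=0}^{K-1}A^{2i}\Sigma\preceq\eta I.
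\end{equation}

\textbf{Noise.} Let $\xi=\hat\mu-\mu$ and $\zeta_k=\Sigma\gamma_{k-1}-h_{\gamma_{k-1}}(X_k')\Phi(X_k')$. The recursion \eqref{eq:sgd} reads $\gamma_k=A\gamma_{k-1}+\eta(\mu+\xi+\zeta_k)$. Writing $\bar\gamma=K^{-1}\sum_{k=1}^K\gamma_k$, we get
\begin{equation}\label{eq:unroll}
\gamma_k=q_k(\Sigma)(\mu+\xi)+\eta\sum_{j=1}^kA^{k-j}\zeta_j,\qquad
\bar\gamma=\bar q(\Sigma)(\mu+\xi)+\frac1K\sum_{j=1}^Kq_{K-j+1}(\Sigma)\zeta_j .
\end{equation}
The vectors $\xi,\zeta_1,\dots,\zeta_K$ form a martingale difference sequence. Hence all cross terms vanish in the second moments below. Let
\[
M=\max_{0\le k\le K}\ \sup_{\|v\|\le1}\E\langle v,\gamma_k\rangle^2,\qquad a_k=\E\|h_{\gamma_k}\|_2^2 .
\]
These are finite, because $\|\gamma_k\|\le k\eta$ by induction. For every fixed vector $v$,
\begin{equation}\label{eq:noise}
\E\langle v,\xi\rangle^2\le\frac\kappa m\|\Gamma v\|_2^2,\qquad\E\|\xi\|^2\le\frac1m,\qquad
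\E\langle v,\zeta_j\rangle^2\le M\|\Gamma v\|_2^2,\qquad\E\|\zeta_j\|^2\le a_{j-1}.
\end{equation}
Each of these bounds a variance by a second moment. The first uses \eqref{eq:kappa}, and the second and fourth use $\|\Phi\|\le1$. For the third, we have $\E\langle v,\zeta_j\rangle^2\le\E[h_v(X_j')^2\langle\Phi(X_j'),\gamma_{j-1}\rangle^2]$, and we integrate first over $\gamma_{j-1}$, which is independent of $X_j'$.

\textbf{A bound on $M$.} For any $\gamma$ we have $\mu=\Sigma\gamma+\Gamma^*(r_\cH-h_\gamma)$. Thus $\|q_k(\Sigma)\mu\|\le\|\gamma\|+\sqrt\tau\|r_\cH-h_\gamma\|_2$, and so $\|q_k(\Sigma)\mu\|^2\le\tau\Delta_\tau^2$. For $\|v\|\le1$, \eqref{eq:ops}--\eqref{eq:noise} give
\[
\E\langle v,\gamma_k\rangle^2\le\tau\Delta_\tau^2+\frac{\kappa\tau}m+M\eta^2\sum_{i=0}^{k-1}\langle v,A^{2i}\Sigma v\rangle\le\tau\Big(\Delta_\tau^2+\frac\kappa m\Big)+\eta M .
\]
Take the supremum over $v$ and $k$. Since $\eta\le1/2$ and $2\tau\le K$, this yields
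\begin{equation}\label{eq:M}
M/K\le\Delta_\tau^2+\kappa/m .
\end{equation}

\textbf{Bias.} By \eqref{eq:unroll}, $\E\hat g=\Psi r_\cH$, where $\Psi=\Gamma\bar q(\Sigma)\Gamma^*$. For $s\in(0,1]$,
\[
0\le1-s\bar q(s)=\frac1K\sum_{k=1}^K(1-\eta s)^k\le\min\{1,1/(\tau s)\},
\]
so $s(1-s\bar q(s))^2\le1/\tau$. Therefore $(I-\Psi)h_\gamma=\Gamma(I-\Sigma\bar q(\Sigma))\gamma$ has norm at most $\|\gamma\|/\sqrt\tau$. Since $\|I-\Psi\|\le1$, we conclude that $\|r_\cH-\E\hat g\|_2\le\Delta_\tau$.

\textbf{Variance.} We have $\E_1[\hat gf]=\langle\Gamma^*f,\bar\gamma\rangle$. By \eqref{eq:ops}--\eqref{eq:noise}, its variance is at most
\[
\frac\kappa m\|\Psi f\|_2^2+\frac M{K^2}\sum_{j=1}^K\|\Gamma q_j(\Sigma)\Gamma^*f\|_2^2\le\Big(\frac\kappa m+\frac MK\Big)\|f\|_2^2 .
\]
Adding the squared bias and using \eqref{eq:M} proves \eqref{eq:weak}.

\textbf{Size of the weights.} By \eqref{eq:unroll},
\[
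a_k=\|\Gamma q_k(\Sigma)\Gamma^*r\|_2^2+\E\|\Gamma q_k(\Sigma)\xi\|_2^2+\eta^2\sum_{j=1}^k\E\langle\zeta_j,A^{2(k-j)}\Sigma\zeta_j\rangle .
\]
The first term is at most $\|r\|_2^2\le\kappa$, and the second is at most $\tau/m$. If $d<\infty$, let $(s_i,v_i)$ be the eigenpairs of $\Sigma$. Then the second term equals $\sum_is_iq_k(s_i)^2\E\langle v_i,\xi\rangle^2$, which is also at most $\kappa d/m$. Now sum over $k$ and exchange the two sums. By \eqref{eq:ops} and \eqref{eq:noise},
\[
\sum_{k=1}^Ka_k\le K\Big(\kappa+\frac{\min\{\tau,\kappa d\}}m\Big)+\eta\sum_{j=1}^Ka_{j-1}.
\]
We have $a_0=0$ and $\eta\le1/2$, and Jensen's inequality gives $\E\|\hat g\|_2^2\le K^{-1}\sum_ka_k$. This proves \eqref{eq:size}.\qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:group}}\label{app:main}

Apply Lemma~\ref{lem:cal} in each block with $G=\xx$, so that $\bar b=\mis$. With the values of $\omega$ and $\nu$ from Theorem~\ref{thm:weights}, we have $\ep_0\le(1+5\sqrt2)\ee(\tau)$, and hence $16\ep_0\le130\,\ee(\tau)$. So each block threshold lies, with probability at least $3/4$, in
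\[
\{t:|D(t)|\le\mis+130\,\ee(\tau)\}.
\]
This set is an interval, because $D$ is monotone. The median can leave it only if at least half of the $J$ independent thresholds do. By Hoeffding's inequality, this has probability at most $e^{-J/8}\le\delta$. This proves \eqref{eq:main1}.

If $r_\cH\in\cH_R$ and $\tau=\min\{K/2,R\sqrt{nm}\}$, then
\[
\sqrt{\frac\tau{nm}}+\Delta_\tau\le\sqrt{\frac\tau{nm}}+\frac R{\sqrt\tau}\le\frac{2\sqrt R}{(nm)^{1/4}}+\frac{\sqrt2R}{\sqrt K}.
\]
Since $n\ge n_1/(4J)$, $m\ge n_2/(2J)$, $K\ge N/(4J)$ and $J\le11\log(1/\delta)$, we obtain \eqref{eq:main2}.

For the corollary, repeat the first paragraph with $G=G_i$, for which $\bar b\le(1-\alpha)\E_1[|r-r_\cH|\one_{G_i}]$. Then take a union bound over $i$.\qed

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:ratio}}\label{app:lower}

All feature distributions below have finite support, and we relabel the points of $\xx$ as convenient. A function $x\mapsto v_\star+v_x$ belongs to $\cH_R$ if
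\begin{equation}\label{eq:norm}
2\Big(v_\star^2+\sum_xv_x^2\Big)\le R^2 .
\end{equation}
We use the standard inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

\subsection{Reduction to testing}

Let $w=\alpha/1000$. For $\theta\in[-1,1]$, let $f_\theta$ be the density that is constant on each of the intervals $[0,\frac14-w)$, $[\frac14-w,\frac14+w]$ and $(\frac14+w,1]$, and gives them the masses
\[
1-\alpha-w-\alpha\theta/4,\qquad2w,\qquad\alpha-w+\alpha\theta/4 .
\]
Its values on the three intervals lie in $[3/2,8]$, $\{1\}$ and $[\alpha/2,5/6]$, respectively. In all constructions, $Y$ has density $f_{\theta(x)}$ given $X=x$, for some function $\theta(\cdot)$. We write $\bar\theta=\E_2[\theta(X)]$.

Fix $a\in(0,1/250]$ and a distribution $\pi$ on $\xx$. For each of the two signs, call such a pair $(\Pb_1,\Pb_2)$ \emph{$\pm$-admissible} if it lies in $\mathcal P_R$ and
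\[
\pm\bar\theta\in[a/24,a],\qquad|\pi(x)-\Pb_{2,X}(x)|\le2a\,\Pb_{2,X}(x)\quad\text{for all }x.
\]

\begin{lemma}\label{lem:test}
Let $\Pi_\pm$ be priors that give probability at least $0.9$ to $\pm$-admissible pairs. Suppose that the two marginal laws of the data are within $1/5$ in total variation. Then every procedure has $\Loss>\alpha a/400$ with probability at least $1/4$ under some pair in $\mathcal P_R$.
\end{lemma}

\begin{proof}
For an admissible pair we have $\alpha|\bar\theta|/4\le w$. So $t^*=\frac14+\alpha\bar\theta/4$, and this point lies in the middle interval. Suppose that a prediction set $c$ has $\Loss\le\ep:=\alpha a/400$. We have the identity
\[
\big(\E_2[\len]-t^*\big)+\big(1-\alpha-\E_2[c]\big)=\E_2\int_0^1\big(c(X,y)-\one[y\le t^*]\big)\big(1-f_{\theta(X)}(y)\big)\,dy .
\]
The integrand is non-negative, and both terms on the left are at most $\ep$. Hence $|\E_2[\len]-t^*|\le\ep$. Outside the middle interval $|1-f_\theta|\ge1/6$, so also $\E_2|\len-t^*|\le2w+12\ep$. It follows that
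\[
|\E_\pi[\len]-t^*|\le\ep+2a(2w+12\ep)\le2\ep+\frac{\alpha a}{250}<\frac{\alpha a}{96}\le|t^*-\tfrac14| .
\]
Thus $\E_\pi[\len]-\frac14$ has the sign of $\bar\theta$. Since $\pi$ is fixed, this statistic can be computed from the output of the procedure, and its sign is a test between the two priors. Any test errs with probability at least $2/5$ under one of them. Under that prior, the event that the pair is admissible and $\Loss>\ep$ has probability at least $3/10$.
\end{proof}

\subsection{The four terms}

We verify the hypotheses of Lemma~\ref{lem:test} for four values of $a$. The largest of them is at least a universal constant times the minimum in Theorem~\ref{thm:lower}, so this proves the theorem.

\textbf{Term (I).} Let $a=1/(250\sqrt{n_1})$. Let $\Pb_{1,X}=\Pb_{2,X}=\pi$ be a point mass, and let $\theta=\pm a$. We have
\[
\chi^2(f_{\pm a}\,\|\,f_0)=\Big(\frac{\alpha a}4\Big)^2\Big(\frac1{1-\alpha-w}+\frac1{\alpha-w}\Big)\le a^2 .
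\]
So the two laws of the data are within $a\sqrt{2n_1}<1/5$ in total variation.

\textbf{Term (II).} Let $a=1/(250\sqrt{n_2})$. Let $\Pb_{1,X}=\pi$ be uniform on $\{-1,1\}$, with $\theta(x)=x$ and $r(x)=1\pm ax$. Then $\bar\theta=\pm a$, and \eqref{eq:norm} holds. Only the target sample depends on the sign, and $\chi^2(\Pb_{2,X}\|\pi)=a^2$. The total variation distance is at most $a\sqrt{2n_2}<1/5$.

\textbf{Term (III).} Let
\[
a=\min\{1,\sqrt R(n_1n_2)^{-1/4}\}/250,\qquad Q=\lceil100a^2n_1n_2\rceil .
\]
Let $\Pb_{1,X}=\pi$ be uniform on the points $(j,s)$ with $1\le j\le Q$ and $s\in\{-1,1\}$. Under $\Pi_\pm$, draw independent uniform signs $\sigma_j$ and set
\[
r(j,s)=1+as\sigma_j,\qquad\theta(j,s)=\pm s\sigma_j .
\]
Then $\bar\theta=\pm a$. Also $2(1+2Qa^2)\le3+400a^4n_1n_2\le R^2$. By \eqref{eq:norm}, these pairs are admissible.

Condition on the index $j$ of every labeled point and every target point. The law of these indices is the same under both priors. Let $u_j$ and $v_j$ be the numbers of labeled and target points with index $j$. The remaining data are conditionally independent across $j$. For a given $j$, let $p_\sigma$ be the joint density of its labeled points when $\theta(j,s)=s\sigma$. Let $p'_\sigma$ be the joint mass function of its target points when $\sigma_j=\sigma$. Write $p_\sigma=\bar p(1+\sigma\varphi)$ and $p'_\sigma=\bar p'(1+\sigma\varphi')$, where a bar denotes the average over $\sigma\in\{-1,1\}$. Under $\Pi_\pm$, the data with index $j$ have density
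\[
\tfrac12\sum_\sigma p_{\pm\sigma}\,p'_\sigma=\bar p\,\bar p'(1\pm\varphi\varphi').
\]
Its $\chi^2$-divergence from $\bar p\,\bar p'$ is $\E_{\bar p}[\varphi^2]\,\E_{\bar p'}[\varphi'^2]$. We have $|\varphi|\le1$, and $\varphi=0$ when $u_j=0$, so $\E_{\bar p}[\varphi^2]\le u_j$. Further,
\[
\E_{\bar p'}[\varphi'^2]=\frac12\sum\frac{(p'_1-p'_{-1})^2}{p'_1+p'_{-1}}\le\sum\Big(\sqrt{p'_1}-\sqrt{p'_{-1}}\Big)^2=2\big(1-(1-a^2)^{v_j/2}\big)\le2a^2v_j .
\]
The unlabeled source sample has a fixed law and is independent of the rest. So each of the two laws of the data has KL divergence at most
\[
2a^2\sum_j\E[u_jv_j]=2a^2n_1n_2/Q\le1/50
\]
from one common law. Their total variation distance is therefore at most $1/5$.

\textbf{Term (IV).} Let
\[
L=\lceil\log(en_1)\rceil,\qquad Q=12000NL,\qquad a=\min\{1,R/\sqrt Q\}/1000 .
\]
Let $\Pb_{2,X}=\pi$ give mass $1-a$ to the point $0$, and mass $a/Q$ to each of $1,\dots,Q$. Draw i.i.d.\ copies $(U_j,\Theta_j)$ of the pair in Lemma~\ref{lem:moment}. Let the source masses be proportional to $240Q$ at $0$ and to $U_j$ at $j$. Under $\Pi_\pm$, set $\theta(0)=0$ and $\theta(j)=\pm\Theta_j$.

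\emph{Admissibility.} By Markov's inequality, $\sum_jU_j\le240Q$ with probability at least $0.95$. On this event $r(0)\le2$ and $r(j)\le480a\le2$. Moreover $2(4+Q(480a)^2)\le8+R^2/2\le R^2$, so \eqref{eq:norm} holds. By Chebyshev's inequality, $Q^{-1}\sum_j\Theta_j\ge1/24$ with probability at least $1-576/Q\ge0.95$. On this event $\pm\bar\theta\in[a/24,a]$.

\emph{Poissonization.} Consider an experiment in which, given the pairs $(U_j,\Theta_j)$, the counts are independent Poisson variables. The number of labeled points has mean $10n_1$ at $0$, and mean $n_1U_j/(24Q)$ at $j$. The unlabeled source counts are defined in the same way with $n_3$. These means are proportional to $\Pb_{1,X}$. So given their total number, the points of each kind, taken in random order, form an i.i.d.\ source sample. For $k\ge1$, a Poisson variable with mean at least $10k$ is below $k$ with probability at most $e^{-10k}(10e)^k\le e^{-6}$. Hence the original data can be simulated from this experiment, except with probability $2e^{-6}$ under each prior.

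\emph{Total variation.} In the Poisson experiment, the data at $0$ and the target sample have fixed laws and are independent of the rest. The data at $1,\dots,Q$ are i.i.d.\ under each prior. Put $\beta=N/(24Q)$. The total count at $j$ is Poisson with mean $\beta U_j$, and each point is labeled independently with probability $n_1/N$.

Let $H_k^\sigma$ be the law of the data at $j$ given total count $k$ and $\theta(j)=\sigma$. Only labels depend on $\sigma$, so $\mathrm{TV}(H_k^1,H_k^{-1})\le kn_1/N$. The laws of the data at $j$ under the two priors differ by
\[
\sum_{k\ge0}\E\Big[\Theta e^{-\beta U}\frac{(\beta U)^k}{k!}\Big]\big(H_k^1-H_k^{-1}\big).
\]
Expand the exponential and sum over the $Q$ points. By Lemma~\ref{lem:moment}, the total variation distance is at most
\begin{align*}
\frac{Qn_1}N\sum_{k\ge1}\sum_{i\ge0}\frac{\beta^{k+i}\,|\E[\Theta U^{k+i}]|}{(k-1)!\,i!}
&=\frac{Qn_1}N\sum_{l\ge L}\frac{2^l\beta^{l+1}}{l!}\,|\E[\Theta U^{l+1}]|\\
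&\le\frac{n_1}2\sum_{l\ge L}\frac{(36\beta L^2)^l}{l!}\le\frac{n_1}2\sum_{l\ge L}(36e\beta L)^l .
\end{align*}
Here we used $\E[U^{l+1}]\le12(18L^2)^l$, and $l!\ge(L/e)^l$ for $l\ge L$. Since $36e\beta L=e/8000<e^{-7}$, the last expression is at most $n_1e^{-7L}\le e^{-7}$. In the original experiment, the distance is thus at most $e^{-7}+4e^{-6}<1/5$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Estimating the likelihood ratio}

Use the feature distributions of Term (III), with $n_1$ replaced by $1$ in the definitions of $a$ and $Q$, and take $\theta\equiv0$. These pairs lie in $\mathcal P_R$, and $\Pb_1$ does not depend on the signs. Flipping $\sigma_j$ changes the law of the target sample by a KL divergence of
\[
\frac{n_2}Q\,a\log\frac{1+a}{1-a}\le\frac{3a^2n_2}Q\le0.03 .
\]
So under the uniform prior, every estimator of $\sigma_j$ errs with probability at least $1/4$. Estimate $\sigma_j$ by the sign of $\hat r(j,1)-\hat r(j,-1)$, breaking ties arbitrarily. Each error contributes at least $a/Q$ to $\E_1|\hat r-r|$. The Bayes risk is therefore at least $a/4$, which proves Proposition~\ref{prop:ratio}.\qed

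\section{Helper lemmas}\label{app:helper}

\begin{lemma}[Moment matching]\label{lem:moment}
For every integer $L\ge1$, there is a finitely supported random pair $(U,\Theta)\in[1,18L^2]\times\{-1,1\}$ with $\E[\Theta]\ge1/12$, $\E[U]\le12$, and $\E[\Theta U^k]=0$ for $k=1,\dots,L$.
\end{lemma}

\begin{proof}
For integers $-L<i\le L$, let $u_i=2+8L^2(1-\cos(i\pi/L))$. Then $u_0=2$ and $2+16i^2\le u_i\le18L^2$. Consider the signed measure
\[
\varsigma=\sum_i\frac{(-1)^i}{u_i-1}\Big(\delta_1-\frac{\delta_{u_i}}{u_i}\Big),
\]
where $\delta_u$ is the point mass at $u$. We have $\sum_i(-1)^i\cos(li\pi/L)=0$ for $0\le l<L$. Thus $\sum_i(-1)^iP(u_i)=0$ for every polynomial $P$ of degree less than $L$. The choice $P(u)=(1-u^{k-1})/(u-1)$ shows that $\int u^k\,d\varsigma=0$ for $1\le k\le L$. Next, since $\sum_{i\ne0}1/(16i^2)<1/4$,
\[
\int d\varsigma=\sum_i\frac{(-1)^i}{u_i}\ge\frac14,\qquad\int u\,d|\varsigma|\le\sum_i\frac2{u_i-1}\le3 .
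\]
The total mass of $|\varsigma|$ therefore lies in $[1/4,3]$. Draw $U$ from the normalization of $|\varsigma|$, and let $\Theta$ be the sign of $\varsigma(\{U\})$.
\end{proof}

The last lemma justifies Remark~\ref{rmk:scarce}. It is not new: it combines the online gradient argument of \cite{ramalingam,angelopoulos} with an online-to-batch conversion as in \cite{perdomo}.

\begin{lemma}
Assume Condition~\ref{c:phi} and $S\in[0,1]$, and fix $g\in\cH_R$. Starting from $v_0=0$, for $i=1,\dots,n_1$ let
\[
z_i=\one[S_i\le h_{v_{i-1}}(X_i)]-(1-\alpha),\qquad v_i=v_{i-1}-z_i\Phi(X_i).
\]
At each test point, draw a threshold uniformly from $h_{v_0},\dots,h_{v_{n_1-1}}$. With probability at least $1-\delta$, the absolute target coverage error is at most
\[
(1-\alpha)\E_1|r-g|+R\big(\sqrt3+\sqrt{2\log(2/\delta)}\big)/\sqrt{n_1}.
\]
\end{lemma}

\begin{proof}
Since $S_i\in[0,1]$, we have $-z_ih_{v_{i-1}}(X_i)\le1$, and so $\|v_i\|^2\le\|v_{i-1}\|^2+3$. Hence $|\sum_ig(X_i)z_i|\le R\|v_{n_1}\|\le R\sqrt{3n_1}$. Each summand lies in $[-R,R]$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$, the sum is within $R\sqrt{2n_1\log(2/\delta)}$ of the sum of the conditional means given the past. Replacing $g$ by $r$ changes each conditional mean by at most $(1-\alpha)\E_1|r-g|$. After this replacement, the average of the conditional means is the target coverage error.
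\end{proof}

\end{document}
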